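# Local sensitivity and private prediction at the Rademacher rate, without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie and Wang protect the output of a regularized kernel algorithm by adding one scalar random variable, whose size is fixed by strong convexity. This makes a single prediction private. We determine, up to absolute constants, how far the approach extends when the size of the noise may depend on the sample and the query. Let $F$ be a bounded class of real functions, let $\mathfrak R_n$ be its worst-case Rademacher complexity, and let the loss be convex and Lipschitz. For all $n\le m$ we construct a deterministic algorithm on $m$ examples with expected excess risk $O(\mathfrak R_n)$ and expected local sensitivity $O(\frac nm\mathfrak R_n)$. Adding a rescaled scalar noise gives $\epsilon$-private prediction with excess risk and noise level $O(\mathfrak R_{\lceil m\epsilon\rceil})$ for every $\epsilon\le1$. No regularizer is needed and no logarithmic factor is lost. For the absolute and hinge losses we prove matching lower bounds, for every class, on excess risk plus rescaled sensitivity and on excess risk plus noise level. The algorithms are not claimed to be efficient.

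**Keywords:** private prediction; convex risk minimization; smooth sensitivity; Rademacher complexity; lower bound

## 1 Introduction

A learning algorithm whose output barely depends on any one example can be made private by a small amount of noise (Dwork *et al.* 2006 [1], Chaudhuri *et al.* 2011 [2]). Nie and Wang 2017 [3] apply this principle to empirical risk minimization (ERM) in a reproducing kernel Hilbert space. A strongly convex regularizer bounds the sup-norm sensitivity of the minimizer $f_{\mathbf z}$, and the output is $f_{\mathbf z}+b$ for one scalar Laplace variable $b$.

The function $f_{\mathbf z}+b$ reveals every difference $f_{\mathbf z}(x)-f_{\mathbf z}(x')$, so in general it is not private as a whole. The proof of [3, Lemma 1] establishes the following property, studied by Dwork and Feldman 2018 [4]. Two samples are *neighbors* if they differ in at most one entry.

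**Definition 1** A random algorithm $\mathcal A:\mathbf z\mapsto f_{\mathbf z,\mathcal A}$ gives *$\epsilon$-private prediction* if, for all neighbors $\mathbf z,\bar{\mathbf z}$, every point $x$ and every Borel set $\mathcal O\subset\mathbb R$,
$$\Pr\{f_{\mathbf z,\mathcal A}(x)\in\mathcal O\}\le e^\epsilon\Pr\{f_{\bar{\mathbf z},\mathcal A}(x)\in\mathcal O\}.$$

We assume $0<\epsilon\le1$ throughout.

Strong convexity is the usual source of low sensitivity (Bousquet and Elisseeff 2002 [5]). However, even the monotone functions on an interval admit no bounded regularizer that is strongly convex in the sup norm; see Section 5.2. For a general real-valued class, the best published method we know averages predictors trained on $k$ disjoint blocks (Shalev-Shwartz *et al.* 2010 [6], and [4]). Its private excess risk is of order $\mathfrak R_{m/k}+1/(k\epsilon)$, which turns a rate $m^{-1/2}$ into $(m\epsilon)^{-1/3}$.

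More is known for binary classes of VC dimension $d$. Dagan and Feldman 2020 [7] obtain the optimal trade-off between stability and risk up to a logarithm, and private excess risk $\tilde O(\sqrt{d/(m\epsilon)})$. Li *et al.* 2025 [8] improve the latter to $\tilde O(\sqrt{d/m}+d/(m\epsilon))$. Both run the exponential mechanism on a finite cover. Chakraborty *et al.* 2026 [9] study the cost of stability in several specific estimation problems.

Our main contribution is a pair of characterizations that hold for every bounded class and lose only absolute constants. Write $\mathrm{Exc}_\rho$ for the expected excess risk over $F$ under the distribution $\rho$. Write $\Delta_{\mathbf z}(x)$ for the largest change in the prediction at $x$ caused by replacing one entry of $\mathbf z$, and $\mathrm{Noise}_\rho$ for the mean absolute deviation of a randomized prediction. For the absolute and hinge losses and all $1\le n\le m$, we prove
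$$\tfrac12\mathfrak R_n\le\inf_{\text{deterministic}}\ \sup_\rho\Big\{\mathrm{Exc}_\rho+\frac mn\,\mathbb E\Delta_{\mathbf z}(x)\Big\}\le C\,\mathfrak R_n, \tag{1}$$
$$\tfrac12\mathfrak R_{\lceil m\epsilon\rceil}\le\inf_{\epsilon\text{-private prediction}}\ \sup_\rho\big\{\mathrm{Exc}_\rho+\mathrm{Noise}_\rho\big\}\le C\,\mathfrak R_{\lceil m\epsilon\rceil}. \tag{2}$$
The upper bounds hold for every convex $1$-Lipschitz loss. Thus, for fixed $\epsilon$, private prediction attains the classical Rademacher guarantee of non-private ERM up to a constant. The error analysis in [3] bounds the same sum as (2). For some classes we also obtain the exact order of the excess risk alone.

The key step is Theorem 1. For a randomly perturbed ERM, each query may choose its own worst set of examples to delete, and the suitably weighted effects still add up to a single Rademacher average.

Several ingredients come from earlier work. Random linear perturbations are a standard stabilizer (Kalai and Vempala 2005 [10]), and Block *et al.* 2024 [11] place them at public points to obtain privacy. The proof of Theorem 1 is related to the duality between type and cotype (Maurey and Pisier 1976 [12]). Calibration to smooth sensitivity is due to Nissim *et al.* 2007 [13]. Controlling a statistic through its behavior under deletions appears in [14, 15].

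## 2 Perturbation analysis without a regularizer

Let $Z=X\times Y$, and let $F$ be a class of at least two measurable functions from $X$ to $[-M,M]$. For measurability, we assume that every member of $F$ is a pointwise limit of a sequence from a fixed countable subclass. The loss $L:\mathbb R\times Y\to[0,\infty)$ is measurable, $L(0,\cdot)$ is bounded, and $L(\cdot,y)$ is convex and $C_L$-Lipschitz. Put $\mathcal E(f)=\int_ZL(f(x),y)\,d\rho$.

Expectations over a sample $\mathbf z$ and a query $x$ refer to independent draws from $\rho$ and from its marginal $\rho_X$. For a deterministic algorithm,
$$\Delta_{\mathbf z}(x)=\sup\{|f_{\mathbf z}(x)-f_{\bar{\mathbf z}}(x)|:\ \bar{\mathbf z}\text{ is a neighbor of }\mathbf z\}.$$
Its expectation is understood as an outer expectation if necessary.

With $\xi_1,\xi_2,\dots$ independent uniform signs, set $A_0=0$ and
$$A_n=\sup_{x_1,\dots,x_n\in X}\mathbb E\sup_{f\in F}\sum_{i=1}^n\xi_if(x_i),\qquad \mathfrak R_n=\frac{A_n}n .$$
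Points may be repeated. We first collect some standard facts.

**Lemma 1** *Let $1\le k\le N$, let $x_i\in X$, and let $\psi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz.*

*(a) $A_k\le A_N$, $\ \mathfrak R_N\le\mathfrak R_k$, and $A_k\le2\sqrt{k/N}\,A_N$.*

*(b) $\mathbb E\sup_f\sum_{i\le k}\xi_i\psi_i(f(x_i))\le A_k$.*

*(c) If $\zeta_i\ge0$ are i.i.d. and independent of the signs, then*
$$\mathbb E\sup_f\sum_{i\le N}\xi_i\zeta_i\psi_i(f(x_i))\le2A_N\int_0^\infty\sqrt{\Pr\{\zeta_1>u\}}\,du .$$

*Proof* The first inequality in (a) is Jensen's inequality, and the second follows by averaging over subsets of size $k$. For the third, repeat each of $k$ points $r=\lfloor N/k\rfloor\ge N/(2k)$ times. Jensen's and Khintchine's inequalities [16] give
$$A_N\ge A_{kr}\ge\mathbb E|\xi_1+\dots+\xi_r|\,A_k\ge\sqrt{r/2}\,A_k.$$
Part (b) is the contraction lemma [17, Lemma 26.9].

For (c), write $\zeta_i=\int_0^\infty1\{\zeta_i>u\}\,du$ and let $k(u)$ count the $\zeta_i$ that exceed $u$. By (b), the left side is at most $\int_0^\infty\mathbb EA_{k(u)}\,du$. Now apply (a) and Jensen's inequality. □

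We next define the base algorithm. Independently for each index $i$, draw a standard exponential variable $s_i$ and an independent *type* $t_i$. The type determines a functional $\ell_i$ and a number $\eta_i$.

| $t_i$ | probability | $\ell_i(f)$ | $\eta_i$ |
|---|---|---|---|
| $0$ | $1/2$ | $0$ | $0$ |
| $\ast$ | $1/4$ | $-L(f(x_i),y_i)/C_L$ | $0$ |
| $+$ | $1/8$ | $f(x_i)$ | $1$ |
| $-$ | $1/8$ | $-f(x_i)$ | $-1$ |

So each example is ignored, used for fitting, or used as a site for noise. Let $\xi$ and $s$ be a further independent sign and standard exponential variable. For a possibly empty sample $\mathbf z_W=(z_i)_{i\in W}$, define
$$\phi(\mathbf z_W,x)=\mathbb E\Big[\xi\,\sup_{f\in F}\Big\{\sum_{i\in W}s_i\ell_i(f)+\xi sf(x)\Big\}\Big]. \tag{3}$$
This is a deterministic function of $(\mathbf z_W,x)$, symmetric in the examples. We measure its sensitivity to deletions by
$$S(\mathbf z_W,x)=\max_{i\in V\subset W}2^{-|W\setminus V|}\,\big|\phi(\mathbf z_V,x)-\phi(\mathbf z_{V\setminus\{i\}},x)\big|,$$
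where the maximum is over both $V$ and $i$, and $S=0$ for the empty sample.

All leave-one-out predictions can be read from one experiment. Fix $z_1,\dots,z_N$ and let
$$G=\sup_{f\in F}\sum_{i=1}^Ns_i\ell_i(f).$$
Let $G^{(i)}$ be the same quantity with $s_i$ replaced by $0$. Let $f^*$ be a measurably chosen maximizer in the closure of $\{(f(x_i))_{i\le N}:f\in F\}$, which is compact.

As a function of $s_i$, the value $G$ is convex and Lipschitz, and $\ell_i(f^*)$ is a subgradient. Every Lipschitz function $g$ satisfies $\mathbb E[g(s_i)-g(0)]=\mathbb Eg'(s_i)$. Hence, for any function $\Psi$ of the types,
$$\mathbb E\big[\Psi\,(G-G^{(i)})\big]=\mathbb E\big[\Psi\,\ell_i(f^*)\big]. \tag{4}$$
If $\{j\}$, $V$ and $H$ partition $[N]=\{1,\dots,N\}$, then (3) says that
$$\phi(\mathbf z_V,x_j)=\mathbb E[\eta_jG\mid\eta_j\ne0,\ t_H=0]=4\cdot2^{|H|}\,\mathbb E\big[\eta_j1\{t_H=0\}\,G\big]. \tag{5}$$
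Here $t_H=0$ means that every index in $H$ has type $0$. Take $H=\emptyset$ in (5), and take $i=j$ and $\Psi=\eta_j$ in (4). Since $\mathbb E\eta_jG^{(j)}=0$, we get
$$\phi(\mathbf z_{[N]\setminus\{j\}},x_j)=\mathbb E[f^*(x_j)\mid\eta_j\neq0]. \tag{6}$$
Thus $\phi$ is the mean prediction of a perturbed ERM in which the query is one of the noise sites.

**Theorem 1** *Let $n\ge1$ and $N=n+1$. For arbitrary $z_1,\dots,z_N\in Z$, put $S_j=S(\mathbf z_{[N]\setminus\{j\}},x_j)$. Then every $Q\subset[N]$ satisfies*
$$\sum_{j\in Q}S_j\le16A_{|Q|}. \tag{7}$$
*Consequently, with $\alpha=32\,\mathfrak R_n$, for every $\rho$ and $u>0$,*
$$\Pr_{\mathbf z\sim\rho^n,\ x\sim\rho_X}\{S(\mathbf z,x)>u\alpha\}\le u^{-2}. \tag{8}$$

*Proof* The argument has three steps.

(1) *Representation.* For each $j$, choose $i_j\in V_j\subset[N]\setminus\{j\}$ attaining $S_j$, and let $H_j=[N]\setminus(V_j\cup\{j\})$. Deleting $i_j$ from $V_j$ replaces $G$ by $G^{(i_j)}$ in (5). The factor $2^{|H_j|}$ in (5) cancels the weight in the definition of $S_j$. By (4), there is therefore a deterministic sign $a_j$ such that
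$$S_j=4\,\mathbb E\big[a_j\eta_j1\{t_{H_j}=0\}\,\ell_{i_j}(f^*)\big].$$
The maximizer $f^*$ is the same for all $j$.

(2) *Decoupling.* For $B\subset[N]$, let $Q_B=\{j\in Q\cap B:i_j\notin B\}$. Since $i_j\ne j$, each $j\in Q$ lies in $Q_B$ with probability $1/4$ when $B$ is uniformly random. So we can fix $B$ with $\sum_{Q}S_j\le4\sum_{Q_B}S_j$. Step (1) gives
$$\sum_{j\in Q}S_j\le16\,\mathbb E\sup_{f\in F}\sum_{j\in Q_B}a_j\eta_j1\{t_{H_j}=0\}\,\ell_{i_j}(f).$$
Condition on the types outside $B$. For each index in $B$, also condition on which of the sets $\{0\}$, $\{\ast\}$, $\{+,-\}$ contains its type.

This fixes all the indicators. For $j\in Q_B$, it also fixes $\ell_{i_j}$, which is a $1$-Lipschitz function of $f(x_{i_j})$. The nonzero $\eta_j$ with $j\in Q_B$ remain independent uniform signs. By Lemma 1(a) and (b), the conditional expectation is at most $A_{|Q|}$. This proves (7).

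(3) *Tail bound.* Suppose exactly $k\ge1$ of the $S_j$ exceed $u\alpha$. By (7) and Lemma 1(a),
$$ku\alpha<16A_k\le32\sqrt{kN}\,\mathfrak R_N\le\alpha\sqrt{kN}.$$
Hence $k/N\le u^{-2}$ for every sample. When $z_1,\dots,z_N$ are i.i.d., each $S_j$ has the law of $S(\mathbf z,x)$. Taking expectations gives (8). □

Theorem 1 says nothing about inserting an adversarial example. We deal with insertions by discarding a few examples, chosen separately for each query.

**Lemma 2** *Let $\alpha=32\,\mathfrak R_n$. There are measurable functions $g_{\mathbf z}(x)$ and $\tau_{\mathbf z}(x)>0$ on $Z^n\times X$ such that, for all neighbors $\mathbf z,\bar{\mathbf z}$ and all $x$,*
$$|g_{\mathbf z}(x)-g_{\bar{\mathbf z}}(x)|\le\tau_{\mathbf z}(x)\le8\,\tau_{\bar{\mathbf z}}(x).$$
*For every $\rho$, they satisfy $\mathbb E\tau_{\mathbf z}(x)\le204\alpha$ and $\mathbb E|g_{\mathbf z}(x)-\phi(\mathbf z,x)|\le17\alpha$.*

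*Proof* Fix $x$ and omit it from the notation. The definition of $S$ and a telescoping sum give, for $i\in W$ and $V\subset W$,
$$S(\mathbf z_{W\setminus\{i\}})\le2S(\mathbf z_W),\qquad|\phi(\mathbf z_W)-\phi(\mathbf z_V)|\le2^{|W\setminus V|}S(\mathbf z_W). \tag{9}$$
Let $k$ be the least nonnegative integer for which some $W\subset[n]$ satisfies
$$n-|W|\le k\quad\text{and}\quad S(\mathbf z_W)\le4^k\alpha .$$
The empty set shows that $k\le n$. Take the first such $W$ in a fixed order, and put
$$g_{\mathbf z}=\phi(\mathbf z_W),\qquad\tau_{\mathbf z}=12\cdot8^k\alpha .$$

Let $\bar{\mathbf z}$ differ from $\mathbf z$ only at index $i$, and let $\bar k,\bar W$ be the corresponding choices. By (9), the set $W\setminus\{i\}$ qualifies for $\bar{\mathbf z}$ at level $k+1$. Together with the symmetric statement, this gives $|k-\bar k|\le1$, so $\tau_{\mathbf z}\le8\tau_{\bar{\mathbf z}}$.

The two samples agree on $V=(W\cap\bar W)\setminus\{i\}$. Moreover, $|W\setminus V|\le\bar k+1$ and $|\bar W\setminus V|\le k+1$. Applying (9) to each sample,
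$$|g_{\mathbf z}-g_{\bar{\mathbf z}}|\le2^{\bar k+1}4^k\alpha+2^{k+1}4^{\bar k}\alpha\le12\cdot8^k\alpha .$$

Finally, let $k_0\ge0$ be the least integer with $S(\mathbf z)\le4^{k_0}\alpha$. Then $k\le k_0$. Hence $\tau_{\mathbf z}\le12\cdot8^{k_0}\alpha$ and, by (9), $|g_{\mathbf z}-\phi(\mathbf z)|\le8^{k_0}\alpha$. For random $(\mathbf z,x)$, (8) gives $\Pr\{k_0\ge r\}\le16^{1-r}$ for $r\ge1$. Therefore
$$\mathbb E8^{k_0}\le1+\sum_{r\ge1}8^r16^{1-r}=17,$$
and both expectation bounds follow. □

Averaging over subsamples now improves both the size and the smoothness of the sensitivity bound. Let $m\ge n$, and let $I$ be a uniformly random ordered $n$-tuple of distinct indices in $[m]$. For $\mathbf z\in Z^m$, define
$$f_{\mathbf z}(x)=\mathbb E_I\,g_{\mathbf z_I}(x),\qquad\sigma_{\mathbf z}(x)=\frac{8n}m\,\mathbb E_I\,\tau_{\mathbf z_I}(x). \tag{10}$$

**Theorem 2** *For all neighbors $\mathbf z,\bar{\mathbf z}\in Z^m$ and all $x\in X$,*
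$$|f_{\mathbf z}(x)-f_{\bar{\mathbf z}}(x)|\le\sigma_{\mathbf z}(x),\qquad\sigma_{\bar{\mathbf z}}(x)\le e^{56n/m}\,\sigma_{\mathbf z}(x).$$
*For every $\rho$, we have $\mathbb E\sigma_{\mathbf z}(x)\le1632\,\frac nm\,\alpha$, where $\alpha=32\,\mathfrak R_n$.*

*Proof* Fix $x$, let $i$ be the changed index, and put $T=\mathbb E_I\tau_{\mathbf z_I}$. We claim that
$$\mathbb E[\tau_{\mathbf z_I}\mid i\in I]\le8T.$$
This is trivial if $m=n$. Otherwise, take a uniform tuple avoiding $i$ and replace a uniformly chosen entry by $i$. The result is a uniform tuple containing $i$, and the two subsamples are neighbors. So $\mathbb E[\tau_{\mathbf z_I}\mid i\in I]\le8\,\mathbb E[\tau_{\mathbf z_I}\mid i\notin I]$, which implies the claim.

The subsamples $\mathbf z_I$ and $\bar{\mathbf z}_I$ coincide unless $i\in I$, an event of probability $n/m$. Lemma 2 and the claim give
$$|f_{\mathbf z}-f_{\bar{\mathbf z}}|\le\frac nm\cdot8T,\qquad\mathbb E_I\tau_{\bar{\mathbf z}_I}\le T+\frac nm\cdot7\cdot8T .$$
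These imply the two pointwise bounds. The last assertion follows from Lemma 2, since each $\mathbf z_I$ has law $\rho^n$. □

## 3 Private learning algorithms

As in [3], we add one scalar random variable $b$. We give it the density $(1+|t|)^{-3}$ on $\mathbb R$, so that $\mathbb Eb=0$ and $\mathbb E|b|=1$. If $m\epsilon\ge448$, take $n=\lfloor m\epsilon/448\rfloor$ in (10) and set
$$f_{\mathbf z,\mathcal A}(x)=f_{\mathbf z}(x)+\frac8\epsilon\,\sigma_{\mathbf z}(x)\,b. \tag{11}$$
If $m\epsilon<448$, the algorithm returns a fixed member of $F$. The next proof is the smooth sensitivity argument of [13].

**Proposition 1** *Algorithm (11) gives $\epsilon$-private prediction.*

*Proof* We may assume $m\epsilon\ge448$. Put $\delta=\epsilon/8$, $v=f_{\mathbf z}(x)$ and $w=\sigma_{\mathbf z}(x)/\delta$. The prediction has density
$$t\mapsto \frac{w^2}{(w+|t-v|)^3}.$$
Let $\bar v,\bar w$ correspond to a neighbor. Since $56n/m\le\delta$, Theorem 2 gives $|v-\bar v|\le\delta w$ and $e^{-\delta}\le\bar w/w\le e^\delta$. Hence
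$$\bar w+|t-\bar v|\le(e^\delta+\delta)w+|t-v|\le e^{2\delta}(w+|t-v|).$$
The ratio of the two densities is at most $e^{2\delta}e^{6\delta}=e^\epsilon$. □

## 4 Error analysis

For an algorithm $\mathcal A$, define
$$\mathrm{Exc}_\rho=\mathbb E\,\mathcal E(f_{\mathbf z,\mathcal A})-\inf_{f\in F}\mathcal E(f),\qquad\mathrm{Noise}_\rho=\mathbb E\big|f_{\mathbf z,\mathcal A}(x)-\mathbb E_{\mathcal A}f_{\mathbf z,\mathcal A}(x)\big|.$$
Here $\mathbb E_{\mathcal A}$ averages over the internal randomness only. The noise level is infinite if this mean fails to exist with positive probability.

### 4.1 Error of the base algorithm

**Proposition 2** *For $\mathbf z\sim\rho^n$,*
$$\mathbb E\,\mathcal E(\phi(\mathbf z,\cdot))\le\inf_{f\in F}\mathcal E(f)+32\,C_L\mathfrak R_n .$$

*Proof* Fix $N=n+1$ examples and use the experiment of Section 2. Write $L_j(f)=L(f(x_j),y_j)/C_L$ and $\omega_j=\eta_j^2-s_j1\{t_j=\ast\}$. By the definition of $G$,
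$$\sum_j\eta_j^2L_j(f^*)=\sum_j\omega_jL_j(f^*)+\sum_js_j\eta_jf^*(x_j)-G .$$
We bound the expectations of the three terms in turn.

The $\omega_j$ are independent and centered, and $\Pr\{|\omega_j|>u\}=\frac141\{u<1\}+\frac14e^{-u}$. The square root of this tail has integral at most $3/2$. Symmetrization and Lemma 1(c) bound the first term by $6A_N$.

The variables $s_j\eta_j$ are symmetric, with $\Pr\{|s_j\eta_j|>u\}=\frac14e^{-u}$. Lemma 1(c) bounds the second term by $2A_N$. For the third, every fixed $f\in F$ gives $-\mathbb EG\le\frac14\sum_jL_j(f)$.

By (6) and the convexity of the loss,
$$\sum_jL\big(\phi(\mathbf z_{[N]\setminus\{j\}},x_j),y_j\big)\le4C_L\,\mathbb E\sum_j\eta_j^2L_j(f^*)\le\sum_jL(f(x_j),y_j)+32\,C_LA_N .$$
Divide by $N$, average over i.i.d. examples, and use $\mathfrak R_N\le\mathfrak R_n$. □

### 4.2 Total error bound

**Theorem 3** *Let $F$ and $L$ be as in Section 2. There is an absolute constant $C$ such that the following hold for every $\rho$.*

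*(a) For $1\le n\le m$, the deterministic algorithm (10) satisfies*
$$\mathrm{Exc}_\rho\le C\,C_L\mathfrak R_n,\qquad\mathbb E\Delta_{\mathbf z}(x)\le C\,\frac nm\,\mathfrak R_n .$$

*(b) For $m\ge1$ and $0<\epsilon\le1$, algorithm (11) gives $\epsilon$-private prediction and satisfies*
$$\mathrm{Exc}_\rho\le C\,C_L\mathfrak R_{\lceil m\epsilon\rceil},\qquad\mathrm{Noise}_\rho\le C\,\mathfrak R_{\lceil m\epsilon\rceil}.$$

*Proof* Let $\alpha=32\,\mathfrak R_n$. By Proposition 2, the excess risk of $\phi$ is at most $C_L\alpha$. By Lemma 2, passing from $\phi$ to $g$ adds at most $17C_L\alpha$. Averaging over subsamples adds nothing, because the loss is convex. Together with Theorem 2, this proves (a).

For (b), first suppose $m\epsilon\ge448$. Theorem 2 gives
$$\mathrm{Noise}_\rho=\frac8\epsilon\,\mathbb E\sigma_{\mathbf z}(x)\le\frac{8\cdot1632}{448}\,\alpha\le30\alpha ,$$
and therefore $\mathrm{Exc}_\rho\le48C_L\alpha$. Since $n\le\lceil m\epsilon\rceil\le896n$, Lemma 1(a) gives $\mathfrak R_n\le60\,\mathfrak R_{\lceil m\epsilon\rceil}$.

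If $m\epsilon<448$, there is no noise. Any two members of $F$ differ pointwise by at most $2\mathfrak R_1\le4\sqrt{448}\,\mathfrak R_{\lceil m\epsilon\rceil}$, which bounds the excess risk. □

**Remark 1** Privacy holds with any fixed $\alpha>0$ in the construction of Lemma 2, and the accuracy proofs involve only sampled points. So, for $m\epsilon\ge448$, the bound $\mathrm{Exc}_\rho\le48C_L\alpha$ holds whenever $\rho_X$ is concentrated on a set $X_0$ on which the restriction of $F$ satisfies $32\,\mathfrak R_n\le\alpha$. The algorithm need not know $X_0$, and $F$ need not be learnable on all of $X$.

### 4.3 Lower bounds

Let $\pi$ be the projection onto $[-M,M]$. In this subsection we assume that $\pm M\in Y$ and
$$L(t,\pm M)\ge M\mp\pi(t),\quad\text{with equality for }|t|\le M. \tag{12}$$
The absolute loss satisfies (12), and so does the hinge loss with $M=1$.

Fix points $x_1,\dots,x_d$ and $0<q\le1$. For $\theta\in[-1,1]^d$, define $\rho_\theta$ as follows: draw $j\in[d]$ uniformly, and return $(x_j,\pm M)$ with probabilities $(1\pm q\theta_j)/2$.

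**Lemma 3** *Assume (12), and let $r=\frac1d\,\mathbb E\sup_{f\in F}\sum_j\xi_jf(x_j)$. Every deterministic algorithm on $m$ examples satisfies*
$$\sup_\theta\Big\{\mathrm{Exc}_{\rho_\theta}+\frac{q^2m}{2d}\,\mathbb E\Delta_{\mathbf z}(x)\Big\}\ge\frac{qr}2 .$$
*Every algorithm giving $\epsilon$-private prediction satisfies*
$$\sup_\theta\Big\{\mathrm{Exc}_{\rho_\theta}+\frac{q^2m\epsilon}{d}\,\mathrm{Noise}_{\rho_\theta}\Big\}\ge\frac{qr}2 .$$

*Proof* Put $u_j(\theta)=\mathbb E_{\mathbf z\sim\rho_\theta^m}\pi(f_{\mathbf z}(x_j))$, which is a polynomial in $\theta$. By (12),
$$\mathrm{Exc}_{\rho_\theta}\ge\frac qd\sup_{f\in F}\sum_j\theta_jf(x_j)-\frac qd\sum_j\theta_ju_j(\theta).$$
Let $\theta$ be uniform on $[-1,1]^d$. Since $\mathbb E|\theta_j|=1/2$, Jensen's inequality shows that the first term has mean at least $qr/2$.

For the second term, let $\mathbf z^{i,\pm}$ be $\mathbf z$ with its $i$th entry replaced by $(x_j,\pm M)$. Differentiating the product measure gives
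$$|\partial_ju_j|=\frac q{2d}\Big|\sum_{i=1}^m\mathbb E\big[\pi(f_{\mathbf z^{i,+}}(x_j))-\pi(f_{\mathbf z^{i,-}}(x_j))\big]\Big|\le\frac{qm}d\,\mathbb E\Delta_{\mathbf z}(x_j).$$
Integration by parts then yields
$$\mathbb E_\theta[\theta_ju_j]=\mathbb E_\theta\Big[\frac{1-\theta_j^2}2\,\partial_ju_j\Big]\le\frac{qm}{2d}\,\mathbb E_\theta\mathbb E\Delta_{\mathbf z}(x_j).$$
Summing over $j$ proves the first claim.

For a private algorithm, we may assume that the noise levels are finite. Apply the first claim to the mean predictor $f_{\mathbf z}=\mathbb E_{\mathcal A}f_{\mathbf z,\mathcal A}$, whose risk is no larger by convexity. If $P$ and $\bar P$ are the laws of the prediction at $x$ on two neighbors, then $|d\bar P/dP-1|\le e^\epsilon-1\le2\epsilon$. Hence
$$|f_{\bar{\mathbf z}}(x)-f_{\mathbf z}(x)|=\Big|\int(t-f_{\mathbf z}(x))\,d(\bar P-P)\Big|\le2\epsilon\int|t-f_{\mathbf z}(x)|\,dP .$$
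Thus $\mathbb E\Delta_{\mathbf z}(x)\le2\epsilon\,\mathrm{Noise}_{\rho_\theta}$, and the second claim follows. □

**Theorem 4** *Let $F$ be as in Section 2. Let $L$ be the absolute loss with $Y=[-M,M]$, or the hinge loss with $M=1$ and $Y=\{-1,1\}$. Then (1) and (2) hold with an absolute constant $C$.*

*Proof* The upper bounds are Theorem 3. For the lower bounds, apply Lemma 3 with $q=1$ and with $d=n$ or $d=\lceil m\epsilon\rceil$, respectively. Then take the supremum over the points. □

## 5 Applications

### 5.1 Kernel learning

We return to the setting of [3]. Let $K$ be a Mercer kernel on a compact set, and suppose $L(\pi(t),y)\le L(t,y)$. Let $f_\rho$ minimize $\mathcal E$ over all measurable functions. In this subsection, excess risk is measured against $f_\rho$.

For $0<\beta<1$ and $c_\beta>0$, let $\mathcal P_\beta$ consist of the distributions satisfying
$$D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|_K^2\}\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0.$$
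Theorem 4 of [3] gives the rate $m^{-\beta/(2\beta+1)}$ at $\epsilon=m^{-\beta/(2\beta+1)}$. At this value of $\epsilon$, the rate equals $(m\epsilon)^{-\beta/(\beta+1)}$. Define
$$e(p)=\frac{2\beta}{4\beta+p(1-\beta)},\qquad\text{so that}\qquad e(2)=\frac\beta{\beta+1}.$$

**Corollary 1** *(a) Suppose the unit ball of $\mathcal H_K$ has sup-norm entropy $O(u^{-p})$ at radius $u$, where $0<p<2$. Then $\epsilon$-private prediction is possible with excess risk and noise level $O((m\epsilon)^{-e(p)})$, uniformly over $\mathcal P_\beta$. For an arbitrary Mercer kernel, the same holds with exponent $e(2)$.*

*(b) Let $\mathcal H_K$ be the Sobolev space of integer order $s>\nu/2$ on $[0,1]^\nu$, let $p=\nu/s$, and let $L$ be as in Theorem 4. For all sufficiently large $m\epsilon$,*
$$\inf_{\epsilon\text{-private prediction}}\ \sup_{\rho\in\mathcal P_\beta}\{\mathrm{Exc}_\rho+\mathrm{Noise}_\rho\}\asymp(m\epsilon)^{-e(p)} .$$
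*The implied constants do not depend on $m$ or $\epsilon$.*

*Proof* Put $n=\lceil m\epsilon\rceil$.

(a) Take $F=\{\pi\circ f:\|f\|_K\le R\}$ with $R^2=2c_\beta\lambda^{\beta-1}$. For $\rho\in\mathcal P_\beta$, this class contains a function with risk at most $\mathcal E(f_\rho)+2c_\beta\lambda^\beta$. Dudley's entropy integral [18] gives $\mathfrak R_n=O(R^{p/2}/\sqrt n)$. For an arbitrary kernel, contraction and the Cauchy–Schwarz inequality give this bound with $p=2$. Apply Theorem 3 with $\lambda^\beta=n^{-e(p)}$.

(b) The Sobolev ball has entropy $O(u^{-p})$ [19], so (a) gives the upper bound. For the lower bound, place $d$ smooth bumps of height $M$, with disjoint supports, at points $x_j$ of a grid with spacing of order $d^{-1/\nu}$. Let $F$ consist of their $2^d$ signed sums. By scaling, each has norm at most $C_1d^{1/p}$.

Take $q=\sqrt{d/n}$. For each $\rho_\theta$, some member of $F$ minimizes the risk over all functions, while the zero function has excess risk at most $qM$. Therefore
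$$D(\lambda)\le\min\{qM,\ \lambda C_1^2d^{2/p}\}\le(qM)^{1-\beta}(C_1^2d^{2/p})^\beta\lambda^\beta .$$
Choose $d=\lfloor c\,n^{1-2e(p)}\rfloor$ with a small constant $c>0$. For large $n$, we have $1\le d\le n$, and every $\rho_\theta$ belongs to $\mathcal P_\beta$. Lemma 3, with $r=M$, gives the lower bound $qM/2\asymp n^{-e(p)}$. □

So the exponent in [3] can be improved whenever $p<2$. On the other hand, $p=\nu/s$ can be arbitrarily close to $2$. Hence no exponent larger than $\beta/(\beta+1)$ bounds excess risk plus noise level for all Mercer kernels.

For the absolute loss and sample-independent noise $b$, as in [3], this limitation applies to the excess risk alone. Indeed, a point mass at $(x,0)$ belongs to $\mathcal P_\beta$, and its excess risk is at least $\frac12\mathbb E|b-\mathbb Eb|$.

### 5.2 Classes with no strongly convex regularizer

For a dyadic interval $J\subset[0,1]$, let $f_J$ rise linearly from $-1$ to $1$ across $J$ and be constant on each side. If $J'$ and $J''$ are the halves of $J$, then $f_J=(f_{J'}+f_{J''})/2$ and $\|f_{J'}-f_{J''}\|_\infty=2$.

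A regularizer that is $\gamma$-strongly convex in the sup norm therefore increases by at least $\gamma/2$ on passing to one of the halves. By iteration, it is unbounded on these ramps. Since $\|\cdot\|_\infty\le\kappa\|\cdot\|_K$ with $\kappa^2=\sup_xK(x,x)$, no sublevel set of a regularizer allowed in [3] contains all of them. Theorem 3 has no such restriction.

For a first example, let $F$ be the convex hull of a countable class of $\{-1,1\}$-valued functions with VC dimension $d\ge1$. Then $\mathfrak R_n\le C\sqrt{d/n}$ [18], so the private excess risk is $O(C_L\sqrt{d/(m\epsilon)})$. For the absolute loss, $m\ge d$ and fixed $\epsilon$, this matches the classical non-private lower bound of order $\sqrt{d/m}$ [17, Chapter 28].

For larger classes, Theorem 3 is optimal in excess risk at every privacy level. Recall that $F$ *$u$-shatters* $x_1,\dots,x_d$ if there are numbers $r_j$ such that, for every sign vector $\xi$, some $f\in F$ has $\xi_j(f(x_j)-r_j)\ge u$ for all $j$. The largest such $d$ is $\mathrm{fat}_u(F)$.

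**Corollary 2** *Let $F$ be convex, with $\mathrm{fat}_u(F)\asymp u^{-p}$ as $u\to0$ for some $p>2$. For the absolute loss with $Y=[-M,M]$, and for $m\epsilon\ge1$,*
$$\inf_{\epsilon\text{-private prediction}}\ \sup_\rho\ \mathrm{Exc}_\rho\asymp(m\epsilon)^{-1/p},$$
*with constants depending only on $F$ and $M$.*

*Proof* Rudelson and Vershynin [20] show that a bounded class with $\mathrm{fat}_u\asymp u^{-p}$ has $L^2(\mu)$-entropy $O(u^{-p})$, uniformly over finitely supported probability measures $\mu$. Dudley's integral, truncated at $n^{-1/p}$, gives $\mathfrak R_n=O(n^{-1/p})$. Theorem 3 then gives the upper bound.

For the lower bound, take $d=\lceil2m\epsilon\rceil$ points that are $u$-shattered with $u\asymp d^{-1/p}$. The convex hull of the $2^d$ shattering vectors contains the cube $\prod_j[r_j-u,r_j+u]$, because its support function dominates that of the cube. So $F$ contains functions $f_\xi$ with $f_\xi(x_j)=r_j+\xi_ju$.

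Let $x$ be uniform on these points and let $y=f_\xi(x)$. Reversing one sign $\xi_j$ changes $m/d$ examples in expectation. Each change moves the law of the prediction at $x_j$ by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. The two resulting laws are therefore within $1/2$ of each other, so the two expected losses at $x_j$ sum to at least $u$. Averaging over $j$ and $\xi$ gives excess risk at least $u/2$. □

The continuous functions $[0,1]\to[-1,1]$ with $p$-variation at most $2$ form such a class, and they include all the ramps above. Here $\mathrm{fat}_u=1+\lfloor u^{-p}\rfloor$ for $u\le1$. Piecewise linear interpolation of the values $\pm u$ gives the lower bound. For the upper bound, the difference of the functions realizing the two alternating sign patterns on $d$ points has $p$-variation at least $4u(d-1)^{1/p}$ and at most $4$.

## 6 Results and conclusions

Output perturbation by a scalar noise does not need strong convexity. For every bounded class and convex Lipschitz loss, a perturbed ERM followed by a deletion step and subsample averaging has smooth sensitivity of the Rademacher order. This yields private prediction with excess risk $O(C_L\mathfrak R_{\lceil m\epsilon\rceil})$. For the absolute and hinge losses, the resulting trade-offs (1) and (2) are optimal for every class, up to absolute constants.

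These results have three limitations. First, privacy is guaranteed for one prediction, the constants are large, and we give no efficient implementation of the search in Lemma 2. Second, the noise term cannot be removed from the lower bound in (2) for every class, since [8] achieves smaller excess risk for binary classes when $\epsilon$ is small. Third, the sensitivity bound $\sigma_{\mathbf z}(x)$ is valid at every sample and query, but its size is controlled only on average. We do not know whether the upper bound in (1) remains true, without logarithms, for the global sensitivity $\sup_{\mathbf z,x}\Delta_{\mathbf z}(x)$.
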